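# The Price of Forbidding Cancellations in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in *constrained MDPs* (CMDPs) under *strong* regret and *strong* violation, which forbid good episodes from offsetting bad ones. Optimal strong bounds have so far been obtained one model family at a time. We determine how much harder the strong metrics are than the weak ones in an *arbitrary* finite class $\mathcal M$ of CMDPs with horizon $L$.

Suppose that weak regret and violation can be kept below $\sqrt{CT}$ throughout $T$ episodes. We give an algorithm whose Markov policy is within $\widetilde O(\sqrt{LC\ln|\mathcal M|/t})$ of being optimal and feasible in *every* episode $t$. The bound needs no Slater condition, has no further dependence on the numbers of states and actions, and is logarithmic in the number of constraints. It also holds if only the unconstrained problems of the class are learnable. Given a strictly feasible policy, the violation can be made zero.

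The factor $\sqrt{\ln|\mathcal M|}$ is optimal up to logarithms. In large classes, the strong rate can be $T^{2/3}$ while the weak rate is $\sqrt T$, even with one constraint. For learners that rarely switch policy, we also give a polynomial-time conversion.

## 1 Introduction

A CMDP (Altman, 1999) asks a learner to maximize reward while keeping several expected costs below given thresholds. Online performance is usually measured by *weak* regret and violation, which add up signed errors. A learner can score well on both while alternating between unsafe and overly cautious policies. The *strong* metrics add up only the positive errors, and so rule this out.

Efroni et al. (2020) attained $\widetilde O(\sqrt T)$ strong bounds in tabular CMDPs by linear programming, but only weak bounds by primal-dual methods. Müller et al. (2024) obtained $\widetilde O(T^{0.93})$ strong bounds by policy optimization, and Stradi et al. (2024a) improved the rate to $\widetilde O(\sqrt T)$. Each of these analyses relies on the tabular structure. They leave open the question underlying the whole line of work:

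> *Can every CMDP class that is learnable **with** cancellations be learned **without** them, at the **same rate**?*

We settle this question for finite classes, with no structural assumption on the dynamics.

- Weak guarantees imply a guarantee on every single episode, with the same exponent of $T$. The cost is a factor $\widetilde O(L\ln|\mathcal M|)$ in the number of episodes (Theorem 1).
- Given a strictly feasible policy, all episodes can be made feasible. Feasibility holds even if the true CMDP lies outside the class (Theorem 2).
- The factor $\ln|\mathcal M|$ is necessary, and in large classes the two metrics have different exponents (Theorem 3). To our knowledge, this is the first such separation.
- A weak learner with few policy switches can be converted in polynomial time, with no dependence on $|\mathcal M|$ (Theorem 4).

Theorems 1 and 2 are statistical results: their algorithms enumerate the class and the states. Theorem 4 is efficient, but it plays mixtures of policies and pays a factor linear in the number of constraints.

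## 2 Related Works

Beyond tabular CMDPs, violation without cancellations has been bounded in linear CMDPs by Ghosh et al. (2024) and Yu et al. (2026). Zero violation with a known safe policy was obtained by Liu et al. (2021) in the tabular case, and by Kitamura et al. (2025) in linear CMDPs with one constraint.

For last-iterate guarantees, Zuo et al. (2026) combine convergence with $\widetilde O(T^{5/6})$ strong regret and $\widetilde O(1)$ strong violation in tabular CMDPs. Tran et al. (2026) treat function approximation, and need $\widetilde O(\epsilon^{-6})$ episodes in the linear case. Theorem 1 gives the optimal $\epsilon^{-2}$ in every finite class with weak $\sqrt T$ bounds, though without their computational guarantees. Bounds that hold for all iterates at once were introduced for unconstrained problems by Liu et al. (2024).

The reductions of Miryoosefi et al. (2019) and Miryoosefi and Jin (2022) guarantee the quality of the final policy. They do not control the policies played along the way.

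We use several ideas from elsewhere:

- Running a learner on a reference model and measuring information in Hellinger distance follows Foster et al. (2021).
- Moving in small steps, validated by importance sampling, follows Kakade and Langford (2002) and Thomas et al. (2015).
- Our estimator combines tempered posteriors (Zhang, 2006) with geometric medians (Minsker, 2015).
- Cutting planes were applied to the dual of a CMDP by Gladin et al. (2023).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

The finite state space is split into layers $X_0=\{x_0\},X_1,\dots,X_L$. The action set is finite, and there are $m\ge1$ constraints. A *model* $M$ assigns to each pair $(x,a)$, with $x\in X_k$ and $k<L$, a distribution $M(\cdot|x,a)$ over outcomes $(x',r,g_1,\dots,g_m)\in X_{k+1}\times[0,1]^{m+1}$. An outcome lists the next state, the reward and the costs.

We summarize an episode by
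$$z=\frac1L\sum_{k=0}^{L-1}(r_k,\,1-g_{k,1},\dots,1-g_{k,m})\in[0,1]^{m+1},$$
with coordinates $0,\dots,m$. All values are thus normalized by $L$, and larger is better in every coordinate. We write $M^\pi$ for the law of an episode under policy $\pi$, and $V_M(\pi)$ for the mean of $z$. Vector inequalities and minima are coordinatewise. A scalar added to a vector is added to each coordinate.

The *occupancy measure* $q$ of a policy gives the probability $q(x,a)$ of visiting each pair, and $q(x)=\sum_aq(x,a)$. The occupancy measures of all policies, including history-dependent ones, form a polytope on which $V_M$ is linear. Each $q$ is induced by the Markov policy $q(x,a)/q(x)$ (Altman, 1999).

### 3.2 Offline Optimization in CMDPs

A known vector $\beta\in[0,1]^m$ encodes the constraints: a cost threshold $\alpha_i$ corresponds to $\beta_i=1-\alpha_i/L$. We set
$$\mathrm{OPT}_M=\max\{V_{M,0}(\pi):V_{M,i}(\pi)\ge\beta_i\ \ \forall i\in[m]\},\qquad v^*_M=(\mathrm{OPT}_M,\beta).$$

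### 3.3 Online Learning in a Class of CMDPs

The learner knows a finite class $\mathcal M$ of at least two feasible models, which contains the true model $M^\star$. We omit the subscript $M^\star$. In episode $t$ the learner picks a policy $\pi_t$ and observes only its trajectory. The strong metrics are
$$R_T=\sum_{t=1}^T[\mathrm{OPT}-V_0(\pi_t)]^+,\qquad \mathrm{Vio}_T=\max_{i\in[m]}\sum_{t=1}^T[\beta_i-V_i(\pi_t)]^+ .$$
Both are at most $\sum_t\mathrm{gap}(\pi_t)$, where $\mathrm{gap}(\pi)=\max_{0\le i\le m}[v_i^*-V_i(\pi)]^+$.

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$.

**Assumption 1.** *There are known $C\ge1$ and $\gamma\in(0,1/2]$ with the following property. For every $n$ and $w\in\Delta$, some algorithm satisfies, on each $M\in\mathcal M$ and with probability at least $2/3$,*
$$\max_{k\le n}\ \sum_{t=1}^k w\cdot\big(v^*_M-V_M(\pi_t)\big)\le C^\gamma n^{1-\gamma}.\tag{1}$$

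These algorithms may be slow and may use history-dependent policies. The assumption follows from either of two conditions, each required for every $n$ and with probability $2/3$.

- **(W) Weak learnability.** Some algorithm keeps the weak regret and all weak violations, which are the coordinates of $\sum_{t\le k}(v_M^*-V_M(\pi_t))$, at most $C^\gamma n^{1-\gamma}$ for all $k\le n$.
- **(U) Unconstrained learnability.** For each $w\in\Delta$, some algorithm has ordinary regret at most $C^\gamma n^{1-\gamma}$ for the reward $w\cdot z$.

For (U), note that $\max_\pi w\cdot V_M(\pi)\ge w\cdot v^*_M$ and that ordinary regret is nondecreasing in time. Conversely, any strong bound implies (W). So Assumption 1 is also *necessary* for strong bounds of this order.

The notation $\widetilde O$ hides polylogarithmic factors in $L$, $m$, $1/\delta$, $\ln|\mathcal M|$, and the episode index or inverse accuracy.

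## 4 Model Estimation

The Hellinger distance $d$ is defined by $d^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is a metric, and $\mathrm{TV}\le\sqrt2\,d$. We write $h_{M,M'}(x,a)=d^2(M(\cdot|x,a),M'(\cdot|x,a))$.

The learner maintains a distribution $\mu$ over $\mathcal M$. Its *median model* $\bar M$ is built separately at each pair. We set $\bar M(\cdot|x,a)=M'(\cdot|x,a)$, where $M'\in\mathcal M$ minimizes $\sum_M\mu(M)\sqrt{h_{M,M'}(x,a)}$. The model $\bar M$ need not belong to $\mathcal M$.

After a batch of episodes, the *update* multiplies each $\mu(M)$ by the fourth root of the likelihood of the batch under $M$, and renormalizes. The next lemma shows that this makes constant progress whenever the batch can tell $\bar M$ from the truth.

**Lemma 1.** *Play a Markov policy $\pi$ for $N$ episodes, where $N\,d^2(\bar M^\pi,(M^\star)^\pi)\ge576$. Let $\Lambda_M$ be the likelihood ratio of $M$ to $M^\star$ on these episodes. Then $Z=\sum_M\mu(M)\Lambda_M^{1/4}$ satisfies $\mathbb E Z\le0.93$.*

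## 5 A Cancellation-Free Algorithm

### 5.1 The Midpoint Algorithm

The algorithm holds an *anchor* policy $\pi^0$ with a known lower bound $b\le V(\pi^0)$. It proposes a target vector $c$ and asks the subroutine `Midpoint` to move halfway from $b$ to $c$. A failure shows that the reward target is too high. The algorithm then doubles the distance between that target and its upper bound $U$ on $\mathrm{OPT}$.

**Algorithm 1.** Set $U=1$ and $\eta=1$, and let $\pi^0$ be any Markov policy. The $j$-th call to `Midpoint` uses confidence parameter $\delta/(2j^2)$. Repeat the following *phase*.

1. For $g=\eta/4,\ \eta/2,\ \eta,\dots$, until a policy is returned, call `Midpoint` with anchor $\pi^0$ and
$$b=(U,\beta)-\eta,\quad c=(U-g,\beta),\quad \mathcal N=\{M\in\mathcal M:\mathrm{OPT}_M\ge U-g\},\quad\epsilon=\eta/8 .$$
2. Replace $\pi^0$ by the returned policy. Set $U\leftarrow U-g/2+\eta/8$, and then $\eta\leftarrow3\eta/4$.

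On input $(\pi^0,b,c,\mathcal N,\epsilon,\delta)$, the subroutine sets
$$\bar c=\tfrac{b+c}2,\qquad \underline b=\min\{b,\bar c\},\qquad \zeta=\tfrac\epsilon8,\qquad n=\lceil36C(2/\zeta)^{1/\gamma}\rceil,\qquad K=\lceil14\ln(2|\mathcal M|/\delta)\rceil,$$
$$J=1+\lceil2L\ln(L/\zeta)\rceil,\qquad N_1=\lceil5\zeta^{-2}\ln(4(m+1)(J+1)K/\delta)\rceil,\qquad N_2=5\cdot10^5Ln .$$

**Algorithm 2 (`Midpoint`).** Let $\mu$ be uniform on $\mathcal M$. Repeat the following *round* $K$ times, and then return `fail`.

1. Build the median model $\bar M$ and set $\pi=\pi^0$. Unless $V_{\bar M}(\pi^0)\ge b-\zeta$, go to Step 5.
2. Let $q^0$ be the occupancy measure of $\pi^0$ in $\bar M$, and take $(\lambda,q^1)$ from Lemma 2 below. For $s\ge0$ define
$$\pi^s(a|x)=\frac{q^0(x,a)+s\,q^1(x,a)}{q^0(x)+s\,q^1(x)},$$
using $\pi^0(a|x)$ if the denominator is zero. Let $s_0=0$ and $s_j=\min\{\frac\lambda{1-\lambda},\frac\zeta L(1+\frac1L)^{j-1}\}$ for $j\ge1$.
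3. For $j=1,\dots,J$, play $\pi=\pi^{s_{j-1}}$ for $N_1$ episodes and average $\omega_jz$, where
$$\omega_j=\min\Big\{3,\ \prod_{k<L}\frac{\pi^{s_j}(a_k|x_k)}{\pi(a_k|x_k)}\Big\}.$$
If the average is at least $\underline b-6\zeta$, set $\pi\leftarrow\pi^{s_j}$. Otherwise go to Step 5.
4. Play $\pi$ for $N_1$ episodes. If the average of $z$ is at least $\bar c-6\zeta$, return $\pi$.
5. Play $\pi$ for $N_2$ episodes and update $\mu$ on this batch. If all weights vanish, return `fail`.

### 5.2 Algorithm Comparison with Stradi et al. (2024a)

The algorithm of Stradi et al. (2024a) picks multipliers that make each term of the Lagrangian regret almost nonnegative. This needs an adversarial regret minimizer, confidence bounds at each state-action pair, and the Slater parameter. Assumption 1 provides none of these.

Here the weak learner is never run in the true environment. It appears only in the analysis, where it runs on $\bar M$ and its oscillations are averaged into one occupancy measure. Algorithm 2 walks towards that measure and validates each policy before playing it. If the walk is interrupted, the current policy exposes an error in $\bar M$.

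## 6 Theoretical Analysis

The omitted proofs are in the appendix.

### 6.1 Results on the Exploration Problem

Call a vector $c\le1$ *reachable on $\mathcal N$* if, for every $w\in\Delta$, some algorithm satisfies
$$\max_{k\le n}\sum_{t\le k}w\cdot(c-V_M(\pi_t))\le n\zeta$$
with probability at least $2/3$ on each $M\in\mathcal N$. Our choice of $n$ gives
$$C^\gamma n^{1-\gamma}+1\le n\zeta\qquad\text{and}\qquad n\zeta^2\ge36.\tag{2}$$
So $c$ is reachable whenever $c\le v^*_M$ for all $M\in\mathcal N$, as is the case in Algorithm 1.

Define the information $I_M(q)=\sum_{x,a}q(x,a)h_{\bar M,M}(x,a)$. The key lemma says that, at negligible loss relative to $c$, one can either reach the midpoint in $\bar M$ or test $\bar M$ against all of $\mathcal N$ at once.

**Lemma 2.** *Let $c$ be reachable on $\mathcal N$, and let $\bar M$ be any model. There are $\lambda\in[0,1/2]$ and an occupancy measure $q^1$ of $\bar M$ such that*
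$$\lambda\big(V_{\bar M}(q^1)-c\big)\ge-3\zeta,$$
*and either $\lambda=1/2$, or $\lambda I_M(q^1)\ge1/(200n)$ for all $M\in\mathcal N$. They can be found by linear programming.*

### 6.2 The Subroutine

**Lemma 3.** *Suppose that $V(\pi^0)\ge b$ and that $c$ is reachable on $\mathcal N$. Then `Midpoint` plays $\widetilde O(Ln\ln|\mathcal M|)$ episodes. With probability at least $1-\delta$:*

- *(i) every policy it plays has $V\ge\underline b-\epsilon$;*
- *(ii) any policy it returns has $V\ge\bar c-\epsilon$;*
- *(iii) it returns a policy if $M^\star\in\mathcal N$.*

*Parts (i) and (ii) do not require $M^\star\in\mathcal M$.*

### 6.3 Regret and Violation

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 plays Markov policies such that*
$$\mathrm{gap}(\pi_t)\le\widetilde O\Big(\big(LC\ln|\mathcal M|/t\big)^\gamma\Big)\qquad\text{for all }t\ge1 .$$
*Hence $R_T$ and $\mathrm{Vio}_T$ are $\widetilde O((LC\ln|\mathcal M|)^\gamma T^{1-\gamma})$. For $\gamma=1/2$, this is $\widetilde O(\sqrt{LCT\ln|\mathcal M|})$.*

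Through (U), any unconstrained regret bound that covers the rewards $w\cdot z$ becomes a strong bound for the constrained problem. This includes bounds obtained from the decision-estimation coefficient (Foster et al., 2021).

For a fixed $T$, infinite classes can be handled by covering. Partition the class so that, within a cell, all kernels are within $\delta/(LT)$ in total variation and all optimal values are within $1/T$. Run Algorithm 1 on one representative per cell. A model and its representative can be coupled for $T$ episodes with probability $1-\delta$, and their gaps differ by at most $2/T$. The theorem thus holds for $t\le T$ with probability $1-2\delta$, with $|\mathcal M|$ replaced by the number of cells.

**Theorem 2.** *Under Assumption 1, suppose that the learner knows $\rho>0$ and a Markov policy $\pi^\diamond$ with $V_i(\pi^\diamond)\ge\beta_i+\rho$ for all $i\in[m]$. There is an algorithm that, with probability at least $1-\delta$, plays only feasible Markov policies and satisfies*
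$$\mathrm{OPT}-V_0(\pi_t)\le\widetilde O\Big(\rho^{-1}\big(LC\ln|\mathcal M|/t\big)^\gamma\Big)\qquad\text{for all }t\ge1 .$$
*The feasibility guarantee remains valid if $M^\star\notin\mathcal M$.*

Regret of order $\sqrt T/\rho$ is unavoidable under zero violation, already with a single state (Stradi et al., 2024b).

### 6.4 Lower Bounds

**Theorem 3.** *Fix $C\ge1$ and $T$. In each case below, there is a finite class with $L=1$ that satisfies (W) with $\gamma=1/2$ and has a known policy with margin $\rho=1/2$. Every algorithm obeys the stated bound on some model of the class.*

- *(a) Let $D\ge2$ be a power of two with $4CD^3\le T$. The class has $m=2D$ and $\ln|\mathcal M|=D\ln(100T^2)$, and*
$$\mathbb E[R_T+\mathrm{Vio}_T]\ge\frac{\sqrt{CDT}}{5\ln(9D)} .$$
- *(b) Let $T\ge8C$. The class has $m=1$, and $\mathbb E[R_T+\mathrm{Vio}_T]\ge C^{1/3}T^{2/3}/40$.*

Under (W), the rate $\widetilde O(C^{1/3}T^{2/3})$ is always attainable with mixtures. Run the weak learner $O(\ln T)$ times with $n=\lceil C^{1/3}T^{2/3}\rceil$, and estimate the value of each run's average policy from that run. Then commit to the best average that appears feasible up to $\widetilde O(\sqrt{C/n})$.

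Together with Theorems 1 and 3(a), this gives a tight answer. Consider all classes with $L=O(1)$ and at most $S$ models that satisfy (W) with $\gamma=1/2$. If $S\ge(10T)^4$ and $T\ge32C$, their worst-case strong rate is
$$\min\big\{\sqrt{CT\ln S},\ C^{1/3}T^{2/3}\big\},$$
up to factors polylogarithmic in $T$ and $m$. We do not know whether the factor $L$ in Theorem 1 is needed.

### 6.5 An Efficient Conversion

A *mixture* draws one of finitely many policies with fresh randomness at the start of an episode. Its value is the corresponding average.

**Theorem 4.** *Let $\mathcal M$ be any class, possibly infinite, that satisfies Assumption 1 with $\gamma=1/2$. Suppose that the algorithms in (1) are available as subroutines and switch policy fewer than $E$ times. Then some algorithm plays mixtures such that, with probability at least $1-\delta$,*
$$\mathrm{gap}(\pi_t)\le\widetilde O\big(m\sqrt{(C+E)/t}\big)\qquad\text{for all }t\ge1 .$$
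*Each episode needs $\mathrm{poly}(m,\ln(tCE/\delta))$ subroutine steps and further operations.*

# Appendix

Appendix A treats estimation. Appendix B proves the results of Sections 6.1–6.3. Appendix C proves the lower bounds, and Appendix D gives the efficient conversion.

## A Proofs Omitted from Section 4

We first prove a truncated form of the subadditivity of Hellinger distance (compare Jayram, 2009, and Foster et al., 2021).

**Lemma 4.** *Let $P$ and $Q$ be the laws of a bounded-length interaction of one algorithm with models $M$ and $M'$, including its random seed. Let $h_k$ be the value of $h_{M,M'}$ at the $k$-th visited pair, and let $H=\sum_kh_k$.*

- *(a) We have $d^2(P,Q)\le18\,\mathbb E_P\min\{1,H\}$. In particular, $\mathrm{TV}(P,Q)\le6\sqrt{\mathbb E_PH}$.*
- *(b) For a single episode, $\mathbb E_PH\le4L\,d^2(P,Q)$.*

*Proof.* (a) Let $Y_k$ be the square root of the likelihood ratio of $Q$ to $P$ after $k$ steps. Under $P$, the process $Y_k^2$ is a supermartingale. Given the past and the $k$-th pair, $Y_k$ has mean $Y_{k-1}(1-h_k)$. Also $d^2(P,Q)=1-\mathbb EY_{\rm end}$.

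Let $\sigma$ be the first $k$ with $Y_k>3$ or $h_1+\dots+h_k\ge1$, or the last step if there is none. Put $u=\mathbb E\min\{1,H\}$. Since $\sum_{k\le\sigma}h_k\le2\min\{1,H\}$,
$$1-\mathbb EY_\sigma=\mathbb E\sum_{k\le\sigma}Y_{k-1}h_k\le6u,\qquad\mathbb E(Y_\sigma-1)^2\le2(1-\mathbb EY_\sigma)\le12u .$$
For $y\ge3$ we have $y\le\frac34(y-1)^2$. Therefore
$$\mathbb E[Y_\sigma-Y_{\rm end}]\le\mathbb E[Y_\sigma;\ \sigma<{\rm end}]\le\tfrac34\mathbb E(Y_\sigma-1)^2+3P(H\ge1)\le12u .$$
Adding this to $1-\mathbb EY_\sigma\le6u$ gives (a).

(b) Let $P_k$ and $Q_k$ be the laws of the $k$-th pair. By the triangle inequality and data processing,
$$\sqrt{\mathbb E_Ph_k}=d(P_k\otimes M,P_k\otimes M')\le d(P_k\otimes M,Q_k\otimes M')+d(Q_k,P_k)\le2d(P,Q).$$
Square and sum over the $L$ steps. ∎

**Proof of Lemma 1.** Fix a pair $(x,a)$ and a set $\mathcal S\subseteq\mathcal M$ with $\mu(\mathcal S)\ge3/4$. Write $d_M=\sqrt{h_{M,M^\star}(x,a)}$. The minimality of the median and the triangle inequality give
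$$0\ge\sum_M\mu(M)\Big(\sqrt{h_{M,\bar M}(x,a)}-d_M\Big)\ge\sum_{M\in\mathcal S}\mu(M)(d_{\bar M}-2d_M)-\mu(\mathcal S^c)\,d_{\bar M}.$$
So $d_{\bar M}\le4\sum_{\mathcal S}\mu(M)d_M$. By Cauchy–Schwarz, $d_{\bar M}^2\le16\sum_{\mathcal S}\mu(M)d_M^2$.

Let $H_M$ be the sum of $h_{M,M^\star}$ over all steps of the batch. Summing the last inequality gives $H_{\bar M}\le16\sum_{\mathcal S}\mu(M)H_M$, on every sample path and for every such $\mathcal S$. Hence, if $H_{\bar M}\ge16$, the set $\{M:H_M<1\}$ has mass less than $3/4$.

By Lemma 4(a), the per-episode contributions to $H_{\bar M}$, truncated at $1$, have total mean at least $576/18=32$. They are independent, so Chernoff's bound gives $\mathbb P(H_{\bar M}\ge16)\ge1-e^{-4}>0.98$.

Each step multiplies $\Lambda_M^{1/2}e^{H_M}$ by a factor of conditional mean $(1-h)e^h\le1$. Thus $\mathbb E[\Lambda_M^{1/2}e^{H_M}]\le1$. Since $\Lambda_M^{1/4}\le\frac12(\Lambda_M^{1/2}e^{H_M}+e^{-H_M})$,
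$$\mathbb EZ\le\tfrac12+\tfrac12\Big(1-0.98\cdot\tfrac14(1-e^{-1})\Big)\le0.93 .\qquad∎$$

## B Proofs Omitted from Section 6

### B.1 Proof of Lemma 2

Consider the scaled occupancy measures $q=uq'$, where $u\in[0,1]$ and $q'$ is an occupancy measure of $\bar M$. Write $|q|=u$, and extend $V_{\bar M}$ and $I_M$ linearly. Let $\mathcal Q$ be the polytope of such $q$ that satisfy
$$I_M(q)\ge\frac{1-|q|}{100n}\qquad\text{for all }M\in\mathcal N .$$

We claim that for every $w\in\Delta$, some $q\in\mathcal Q$ has $w\cdot(V_{\bar M}(q)-|q|c)\ge-3\zeta$.

Put $\ell(\pi)=w\cdot(c-V_{\bar M}(\pi))\le1$. If some policy has $\ell(\pi)\le2\zeta$, its occupancy measure proves the claim.

Otherwise, run the reachability algorithm for $w$ on $\bar M$, letting it act arbitrarily on histories where it is undefined. Stop after the first episode $\tau$ with $\sum_{t\le\tau}\ell(\pi_t)>2n\zeta$. Every term exceeds $2\zeta$, so $\tau\le n$ on every sample path. Let $q_t$ be the occupancy measure of $\pi_t$ in $\bar M$, and set
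$$q=\frac1n\,\mathbb E_{\bar M}\sum_{t\le\tau}q_t .$$
Then $w\cdot(|q|c-V_{\bar M}(q))\le2\zeta+1/n\le3\zeta$.

It remains to show that $q\in\mathcal Q$. Fix $M\in\mathcal N$ and put $F=nI_M(q)=\mathbb E_{\bar M}\sum_{t\le\tau}I_M(q_t)$. Lemma 4(a) gives $\|V_M(\pi_t)-V_{\bar M}(\pi_t)\|_\infty\le6\sqrt{I_M(q_t)}$. So, on every sample path,
$$2n\zeta<\sum_{t\le\tau}w\cdot(c-V_M(\pi_t))+6\Big(n\sum_{t\le\tau}I_M(q_t)\Big)^{1/2}.$$
One of the two terms must exceed $n\zeta$.

- The first does so with probability at most $1/3$ under $M$. By Lemma 4(a) for the stopped run, this probability is at most $1/3+6\sqrt F$ under $\bar M$.
- The second does so only if $\sum_{t\le\tau}I_M(q_t)>n\zeta^2/36\ge1$. Under $\bar M$, this has probability at most $F$.

Hence $1\le1/3+6\sqrt F+F$, which forces $F\ge1/100$. This proves the claim.

By the minimax theorem, a single $q\in\mathcal Q$ satisfies $V_{\bar M}(q)-|q|c\ge-3\zeta$ in every coordinate. Finding it is a linear program. Take $\lambda=\min\{|q|,1/2\}$ and $q^1=q/|q|$, with $q^1$ arbitrary if $|q|=0$. The value bound follows from $\lambda\le|q|$. If $\lambda<1/2$, then $\lambda I_M(q^1)=I_M(q)\ge1/(200n)$ for all $M\in\mathcal N$. ∎

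### B.2 Proof of Lemma 3

The call plays at most $K((J+1)N_1+N_2)$ episodes. The statistics in Steps 3 and 4 lie in $[0,3]^{m+1}$. By Hoeffding's inequality, with probability $1-\delta/2$ all their averages are within $\zeta$ of their true means. Call this event $\mathcal E$.

**Parts (i) and (ii).** Since $z\ge0$, the true mean of $\omega_jz$ is at most $V(\pi^{s_j})$, whatever the true model is. On $\mathcal E$, every policy accepted in Step 3 thus has $V\ge\underline b-7\zeta$. Every returned policy has $V\ge\bar c-7\zeta$. The anchor has $V\ge b\ge\underline b$.

**Predictions of $\bar M$.** Suppose that a round reaches Step 2. In $\bar M$, the policy $\pi^s$ has occupancy measure $(1-\theta)q^0+\theta q^1$, where $\theta=s/(1+s)$. Along the path, $\theta\le\lambda\le1/2$. Lemma 2 and the check in Step 1 give
$$V_{\bar M}(\pi^s)\ge(1-\theta)b+\theta c-4\zeta\ge\underline b-4\zeta.\tag{3}$$
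By the choice of $J$, the path ends at $\theta=\lambda$. We next show that
$$\mathbb E_{\bar M,\pi^{s_{j-1}}}[\omega_jz]\ge\underline b-4\zeta\qquad\text{for all }j.\tag{4}$$

For $j\ge2$, we have $s_{j-1}\le s_j\le(1+1/L)s_{j-1}$. So $\pi^{s_j}\le(1+1/L)\pi^{s_{j-1}}$ at every pair. The product in $\omega_j$ is then at most $e$, and importance sampling is exact. Thus (4) follows from (3).

For $j=1$, at each pair that $\pi^0$ can visit in $\bar M$, the ratio $\pi^{s_1}/\pi^0$ is at least $q^0(x)/(q^0(x)+s_1q^1(x))$. Hence
$$\omega_1\ge1-s_1\sum_{k<L}\frac{q^1(x_k)}{q^0(x_k)} .$$
The subtracted term has mean at most $Ls_1\le\zeta$. So the left side of (4) is at least $V_{\bar M}(\pi^0)-\zeta\ge b-2\zeta$.

**Part (iii).** Let $M^\star\in\mathcal N$. We claim that on $\mathcal E$, every policy $\pi$ played in Step 5 satisfies
$$d^2\big(\bar M^\pi,(M^\star)^\pi\big)\ge\frac1{800Ln}.\tag{5}$$

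Suppose first that Step 5 is entered from Step 4 with $\lambda<1/2$. The occupancy measure of $\pi$ in $\bar M$ then has $I_{M^\star}\ge1/(200n)$, and Lemma 4(b) gives (5).

In every other case, some statistic with values in $[0,3]$ has means under $\bar M^\pi$ and $(M^\star)^\pi$ that differ by more than $\zeta$:

- From Step 1, this follows from $V(\pi^0)\ge b$.
- From Step 3, it follows from (4) and $\mathcal E$.
- From Step 4 with $\lambda=1/2$, it follows from $\mathcal E$ and the first inequality in (3).

So $d^2\ge\zeta^2/18\ge2/n$, which again gives (5).

Let $A_r$ be the event that round $r$ reaches Step 5 and (5) holds. This event is determined before the batch is drawn. On $A_r$, let $Z_r$ be the quantity in Lemma 1, and set $Z_r=0$ otherwise. Since $N_2/(800Ln)\ge576$, iterated conditioning gives $\mathbb E\prod_{r\le K}Z_r\le0.93^K$.

On $\bigcap_rA_r$, the product telescopes to $|\mathcal M|^{-1}\sum_M\prod_r\Lambda_{M,r}^{1/4}$. The term $M=M^\star$ shows that this is at least $1/|\mathcal M|$. Therefore
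$$\mathbb P\Big(\bigcap_rA_r\Big)\le|\mathcal M|\,0.93^K\le\delta/2 .$$
The weight of $M^\star$ almost surely never vanishes. So failure on $\mathcal E$ implies $\bigcap_rA_r$. ∎

### B.3 Proof of Theorem 1

Since $\sum_j\delta/(2j^2)\le\delta$, we may assume that Lemma 3 holds for every call whose hypotheses are met. We show that each phase starts with
$$\mathrm{OPT}\le U\le1,\qquad V(\pi^0)\ge(U,\beta)-\eta .$$
This holds initially.

Consider a call with parameter $g$, and let $U'=U-g/2+\eta/8$. In the first call of the phase, $U'=U$. Any later call follows a failure at $g/2$, so part (iii) gives $\mathrm{OPT}<U-g/2$. In both cases $\mathrm{OPT}\le U'\le U$. Moreover,
$$\bar c=(U-g/2,\beta)-\eta/2\ge(U',\beta)-5\eta/8 .$$
By (i), every policy played has gap at most $9\eta/8$. By (ii), a returned policy has $V\ge(U',\beta)-3\eta/4$, which restores the invariant.

By (iii), a call with $g\ge1$ cannot fail. A phase therefore makes $O(\ln(2/\eta))$ calls and lasts $\widetilde O(LC\ln|\mathcal M|\,(128/\eta)^{1/\gamma})$ episodes. These bounds grow geometrically, so an episode $t$ in the phase with parameter $\eta$ satisfies
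$$t\le\widetilde O\big(LC\ln|\mathcal M|\,(128/\eta)^{1/\gamma}\big).$$
Each completed phase lasts at least $1/\epsilon$ episodes, so $\ln(1/\eta)=O(\ln t)$. Solving for $\eta$ bounds the gap. Summing over $t$ gives the cumulative bounds. ∎

### B.4 Proof of Theorem 2

Start with $\pi^0=\pi^\diamond$, $U=1$ and $\eta=\rho/4$, and write $\Gamma=4\eta/\rho$. Each phase makes one call to `Midpoint`, with
$$b=(U-\Gamma,\ \beta+\eta),\qquad c=(U-\Gamma/2,\ \beta+\eta),\qquad\epsilon=\eta/8 .$$
The set $\mathcal N$ consists of the models in which $\pi^\diamond$ has margin at least $\rho$ and $\mathrm{OPT}_M\ge U-\Gamma/4$. Confidence parameters are as in Algorithm 1. If a policy is returned, it replaces $\pi^0$. Otherwise set $U\leftarrow U-\Gamma/8$. In both cases, multiply $\eta$ and $\Gamma$ by $7/8$.

**Reachability.** We have $c\le1$, because $\beta+\rho\le1$. Interleave the algorithm of Assumption 1 with $\pi^\diamond$, so that $k'=\lfloor k\eta/\rho\rfloor$ of the first $k$ episodes use $\pi^\diamond$. For $M\in\mathcal N$, the sum $\sum_{t\le k}w\cdot(c-V_M(\pi_t))$ equals a partial sum from (1) plus
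$$w\cdot\big[k(c-v^*_M)+k'(v^*_M-V_M(\pi^\diamond))\big].$$
Coordinate $0$ of the bracket is at most $-k\eta/\rho+k'\le0$. The other coordinates are at most $k\eta-k'\rho\le1$. By (2), $c$ is reachable on $\mathcal N$.

**Safety.** The invariant $V(\pi^0)\ge b$ holds initially. A failure leaves $U-\Gamma$ unchanged and lowers $\eta$. After a success, part (ii) gives
$$V(\pi^0)\ge(U-3\Gamma/4-\eta/8,\ \beta+7\eta/8),$$
which suffices because $\eta\le\Gamma$. By (i), every policy played has $V\ge b-\eta/8$, so it is feasible. This argument does not use $M^\star\in\mathcal M$.

**Regret.** If $M^\star\in\mathcal M$, a failure implies $\mathrm{OPT}<U-\Gamma/4$. Hence $U\ge\mathrm{OPT}$ throughout, and each episode has regret at most $\Gamma+\eta/8\le5\eta/\rho$. The bound on $\eta$ in terms of $t$ follows as in Appendix B.3, since every call plays at least $1/\epsilon$ episodes. ∎

## C Proof of Theorem 3

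Every cost threshold is $1/2$. A model is indexed by secret *keys* $k_1,\dots,k_D\in[B]$, where $B=100T^2$. The key $k_0=1$ is public. Unless stated otherwise, an action has reward $1/2$, has all costs equal to $1/2$, and leads to a blank terminal state. The action `idle` always behaves in this way. The action `safe` has reward and costs $0$, so it has margin $1/2$.

There are also actions `probe`$(j,k)$ and `prize`$(k)$, for $j\in[D]$ and $k\in[B]$.

- The *$j$-th probe* is `probe`$(j,k_{j-1})$. With probability $1/\tau$ it leads to a terminal state that displays $k_j$.
- The *prize* is `prize`$(k_D)$. It has reward $1/2+\kappa$.

In both constructions below, $\mathrm{OPT}=1/2+\kappa$. For horizons $n\le C/\kappa^2$, playing `idle` meets (W). For larger $n$, it suffices to keep the weak metrics at most $C/\kappa$.

### C.1 Part (a)

Set $\kappa=\sqrt{CD/T}\le1/(2D)$ and $\tau=C/(\kappa\ln(9D))\ge1$. Let $y_1,\dots,y_D\in\{\pm1\}^D$ be the rows of a Hadamard matrix. An action with *displacement* $y\in[-1,1]^D$ has the $2D$ costs $(1\pm y(i))/2$. The $j$-th probe has displacement $y_j$. We add actions `undo`$(j,k)$, of which the *$j$-th undo*, `undo`$(j,k_j)$, has displacement $-y_j$.

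**Weak learnability.** For each $j$ in turn, play the $j$-th probe until $k_j$ appears, and then play the $j$-th undo equally often. Afterwards play the prize. With probability at least $2/3$, all $D$ waiting times are at most $\tau\ln(9D)=C/\kappa$. The running violation is then at most $C/(2\kappa)$, and the regret is at most $2DC\le C/\kappa$.

**Loss of one episode.** Let $S_t\in[0,2]$ be the positive regret of episode $t$, plus the average over constraints of its positive violations. Then $R_T+\mathrm{Vio}_T\ge\sum_tS_t$.

Suppose that $\pi_t$ has mean displacement $y$ and gives `safe` probability $\sigma$. Its regret is $\sigma/2+\kappa(1-\pi_t(\text{prize}))$. Its average positive violation is at least $\|y\|_1/(4D)-\sigma/4$. By $\|y\|_1\ge y\cdot y_j$ and orthogonality, for every $j$,
$$S_t\ge\tfrac14\big(\pi_t(j\text{-th probe})-\pi_t(j\text{-th undo})\big)+\kappa\big(1-\pi_t(\text{prize})\big).\tag{6}$$

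**Summing over episodes.** Draw the keys uniformly and independently. Consider an auxiliary process in which any action that needs an undisplayed key gives the same observation as `idle`. We still compute $S_t$ from the true model.

In this process, keys are displayed in order, and undisplayed keys remain uniform given the history. Each episode therefore guesses such a key with probability at most $1/B$. The two processes can be coupled to agree with probability $1-T/B$. So their values of $\mathbb E\sum_tS_t$ differ by at most $2T^2/B$.

Work in the auxiliary process. If some key is undisplayed before episode $t$, let $j$ be the first such index and put $\theta_t=\pi_t(j\text{-th probe})$. By (6),
$$\mathbb E[S_t\mid\text{history}]\ge\theta_t/4+\kappa-1/B.\tag{7}$$
Otherwise put $\theta_t=0$.

The expected number of displayed keys is $\mathbb E\sum_t\theta_t/\tau$. Let $p$ be the probability that all keys are displayed within $T$ episodes. Then $\mathbb E\sum_t\theta_t\ge pD\tau$, and with probability $1-p$ inequality (7) applies in all $T$ episodes. In the true process, it follows that
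$$\mathbb E\sum_tS_t\ge\frac{pD\tau}4+(1-p)\kappa T-\frac{3T^2}B\ge\min\Big\{\frac{D\tau}4,\ \kappa T\Big\}-0.03.\tag{8}$$
Here $D\tau=\sqrt{CDT}/\ln(9D)\ge2$ and $\kappa T=\sqrt{CDT}$. So (8) is at least $D\tau/5$. Some choice of keys attains this average bound.

### C.2 Part (b)

Set $\kappa=(C/T)^{1/3}\le1/2$, $D=\lfloor C/(4\kappa^2)\rfloor\ge1$ and $\tau=1$. A model now also contains secret bits $\xi_1,\dots,\xi_D$. The reward and the single cost of the $j$-th probe both equal $\xi_j$. We add one public action with reward and cost $1$.

A weak learner plays the probes in order. It follows each by the public action with reward and cost $1-\xi_j$, and finally plays the prize. Its running weak metrics are at most $1/2+2D\kappa\le C/\kappa$.

For the lower bound, let $1/2+u$ be the expected cost of $\pi_t$, and let $e=\kappa(1-\pi_t(\text{prize}))$. Then
$$S_t=[e-u]^++[u]^+\ge(|u|+e)/2 .$$
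Draw keys and bits uniformly, and use the same auxiliary process. The bit of the first unplayed probe is independent of the history and of all other secrets. Flipping it changes $u$ by $\theta_t$, so $\mathbb E[|u|\mid\text{history}]\ge\theta_t/2$. Thus (7) and (8) hold with $\kappa/2$ in place of $\kappa$. The resulting bound is
$$D/4-0.03\ge D/5\ge C^{1/3}T^{2/3}/40 .\qquad∎$$

## D Proof of Theorem 4

We run Algorithm 1 with a different `Midpoint`. Its calls satisfy $b\ge c-8\epsilon$, $b\le1$, $c\ge-2$ and $\epsilon\le1/8$. We prove the three parts of Lemma 3, with $5\epsilon$ in place of $\epsilon$ in (i), using $\widetilde O(m^2(C+E)/\epsilon^2)$ episodes. The argument of Appendix B.3 then gives the theorem, with gap at most $2\eta$ in each phase. To keep $\ln(1/\eta)=O(\ln t)$, each call first plays $\pi^0$ for $\lceil1/\epsilon\rceil$ episodes.

Let $\iota=O(\ln(mCE/(\epsilon\delta)))$ be an integer large enough for the union bounds below.

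**Lower bounds on values.** Suppose that the learner proposes $\pi$ and has received $k$ episodes of $\pi$ since its last switch, with average $\hat z$. Set $\underline v=[\hat z-\sqrt{\iota/k}]^+$, or $\underline v=0$ if $k=0$. By Hoeffding's inequality, with high probability $\underline v\le V(\pi)$ always holds. On the same event, the errors $\|V(\pi)-\underline v\|_\infty$ of $n$ proposals sum to at most $E+4\sqrt{\iota En}$. Choose $n=O((C+\iota E)/\epsilon^2)$ so that
$$\sqrt{Cn}+E+4\sqrt{\iota En}\le n\epsilon/2.\tag{9}$$

**The library.** We store pairs $(\pi,y)$ with $y\le V(\pi)-c$, starting with $(\pi^0,b-c)$. Let $f(w)$ be the maximum of $w\cdot y$ over the library. It is convex, and $-8\epsilon\le f\le3$ on $\Delta$.

If $\min_\Delta f\ge-2\epsilon$, the minimax theorem gives a library mixture with $V\ge c-2\epsilon$. We return its equal mixture with $\pi^0$, which satisfies (ii).

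Otherwise let $w^\circ$ minimize $f$, and put $W=\{w\in\Delta:f(w)\le-\epsilon\}$. By convexity, for every $w\in\Delta$,
$$w^\circ+\nu_w(w-w^\circ)\in W,\qquad\text{where }\nu_w=\frac\epsilon{f(w)+10\epsilon}\in\Big[\frac\epsilon5,\frac12\Big].\tag{10}$$
In particular, $\mathrm{vol}(W)\ge(\epsilon/5)^m\,\mathrm{vol}(\Delta)$.

Compute $\bar w\in W$ such that every closed halfspace containing $\bar w$ holds at least a quarter of the volume of $W$. With high probability, an average of polynomially many nearly uniform samples has this property and can be computed in polynomial time (Bertsimas and Vempala, 2004).

**One run.** Start the learner for $(\bar w,n)$. For each proposal $\pi$, put
$$y=\underline v-c,\qquad \ell=-\bar w\cdot y,\qquad G=\max_{w\in W}w\cdot y-\min_{w\in W}w\cdot y .$$

1. If $\ell<\epsilon$ or $G>8m\ell$, add $(\pi,y)$ to the library and end the run. Call this a *cut*.
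2. Otherwise, end the run if its values of $\ell$, including the current one, sum to more than $n\epsilon/2$.
3. Otherwise, play the mixture built below until it draws $\pi$, and pass that episode to the learner.

After each cut, repeat the library test and recompute $\bar w$. Return `fail` after $\iota$ consecutive runs without a cut.

**The mixture.** In Case 3, $G\le8m\ell$. By (10), for every $w\in\Delta$,
$$w\cdot y\ge-\ell-G-G/\nu_w\ge-13m\ell\,(f(w)+10\epsilon)/\epsilon .$$
With $\theta=\epsilon/(\epsilon+13m\ell)$, this gives $\theta\,w\cdot y+(1-\theta)f(w)\ge-10\epsilon$ for all $w$. By the minimax theorem, some library mixture $\pi'$ has $\theta V(\pi)+(1-\theta)V(\pi')\ge c-10\epsilon$. A linear program finds it.

We play $\pi$, $\pi'$ and $\pi^0$ with weights $\theta/2$, $(1-\theta)/2$ and $1/2$. This mixture has $V\ge\bar c-5\epsilon$, which proves (i).

**Number of cuts.** A cut removes $\{w:w\cdot y>-\epsilon\}$ from $W$. If $\ell<\epsilon$, this is at least a quarter of $W$.

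Otherwise $G>8m\ell$. The density of $w\cdot y$ under the uniform law on $W$ is at most $m/G$. Indeed, $W$ contains the two cones joining any level section to a maximizer and a minimizer of $w\cdot y$. So the cut removes a fraction at least $1/4-m\ell/G\ge1/8$. There are therefore at most $1+8m\ln(5/\epsilon)$ cuts.

**Part (iii).** Let $M^\star\in\mathcal N$, so that $c\le v^*$. Every proposal that does not cut has $\ell\ge\epsilon$, so a run ends within $n$ proposals. The learner receives fresh episodes of its own policies, so (1) holds with probability at least $2/3$. When it does, (9) rules out Case 2, and the run ends in a cut. The probability that (1) fails in all $\iota$ runs for a given $\bar w$ is at most $3^{-\iota}$.

**Number of episodes.** With high probability, each wait in Case 3 lasts at most $2\iota/\theta\le28\iota m\ell/\epsilon$ episodes. A run then lasts at most $14\iota mn$ episodes. There are $O(\iota m\ln(5/\epsilon))$ runs, for a total of $\widetilde O(m^2n)$ episodes. The library has $O(m\ln(5/\epsilon))$ entries, so all linear programs and sampling problems have size polynomial in $m$ and $\iota$. ∎
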